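# Isolation of solutions in the binary perceptron problem by an exchange of patterns

Claude

*Autonomous unpublished manuscript*

**Abstract.** The distance between solutions of a binary perceptron storing random patterns is studied. Huang, Wong and Kabashima predicted that at every positive constraint density the entropy of solution-pairs has slope $-\infty$ at zero distance, and that a typical solution lies at extensive distance from all others. Gong and Li recently proved the isolation using Poissonization and the FKG inequality. We give an elementary proof of both statements that uses neither tool. One appends some extra patterns and observes that their positions in the list are exchangeable. For binary patterns the proof takes about a page and has explicit constants. The same argument gives the Gong–Li theorem for general patterns and activation functions.

## 1. Introduction

A perceptron with $N$ binary synapses can store a number $P=\alpha N$ of random patterns proportional to its size. Krauth and Mézard [1] predicted that solutions exist up to the capacity $\alpha_s\simeq0.833$, a value now established for Gaussian patterns [2–4]. The arrangement of the solutions below the capacity was examined by Huang, Wong and Kabashima [5], who used the replica method to compute the entropy $s(d)$ of solution-pairs at Hamming distance $Nd$. They found that for any $\alpha>0$ this entropy initially falls by an amount of order $\sqrt d$. They concluded that solutions are isolated: to pass from one to another, a number of synapses proportional to $N$ must be flipped. A computation centred on an equilibrium solution gave the same picture [6]. The conclusion must be read as a statement about typical solutions, because rare connected clusters also exist [7, 8].

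For the symmetric variant of the model, isolation was proved by Perkins and Xu [9], under an analytic assumption, and by Abbe, Li and Sly [10]. Both proofs compare the model with a planted ensemble. The original model was settled by Gong and Li [11], whose work is the closest to ours. They weight each solution-pair by the inverse number of solutions and use the fact that this number cannot increase when a pattern is added. This reduces the problem to showing that one pattern distinguishes two configurations at distance $k$ with probability of order at least $\sqrt{k/N}$, after which they sum over nearby configurations. We keep that outline.

The central step of Ref. [11] is the reduction to one pattern. There the number of patterns is made Poisson, and the patterns are sorted by the subset of the hypercube that they cut out. The Harris–FKG inequality is applied conditionally to the resulting independent counts, the bound is symmetrized, and the Poisson variable is removed again. In this paper all of this is replaced by one counting inequality, Eq. (7) below. Adding an independent sample and then permuting it with the original one is a device familiar from the double sampling arguments of Vapnik and Chervonenkis [12] and of Haussler and Welzl [13]. Here it is applied to a uniformly random solution.

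Sec. 2 defines the model. Sec. 3 states the result for the model of Ref. [5] and contains its complete proof. Sec. 4 extends it to the setting of Ref. [11], with one estimate derived in Appendix A. Sec. 5 concludes.

## 2. Problem definition

A configuration is a vector $J\in\{-1,1\}^N$. The patterns $\xi^1,\xi^2,\dots$ are independent and uniform on $\{-1,1\}^N$. The desired outputs are absorbed into the patterns, so that $J$ *learns* $\xi$ if $J\cdot\xi>0$, and *fails* on $\xi$ otherwise. Let $S_P$ be the set of configurations that learn $\xi^1,\dots,\xi^P$. Its elements are the *solutions*, and $Z_P=|S_P|$ is their number. The average over patterns is written $\langle\cdot\rangle$, distance means Hamming distance, and $0/0$ is read as $0$.

Let $\mathcal N_k$ be the number of ordered pairs of solutions at distance $k$, so that $\mathcal N_0=Z_P$. The entropy landscape of solution-pairs is
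$$
s(d)=\frac1N\log\mathcal N_{Nd},\qquad d=0,\tfrac1N,\dots,1 .
$$
Let $\rho_\delta$ be the fraction of solutions that have another solution within distance $\delta N$. Finally, put $h(d)=-d\log d-(1-d)\log(1-d)$.

## 3. Distance landscape of solution-pairs

In this section we prove the following result. It requires no knowledge of the capacity.

**Theorem 1.** *Let $\alpha>0$, $P\ge\alpha N$ and $c=\alpha/250$. For $1\le k\le N$ and $d=k/N$,*
$$
\left\langle\frac{\mathcal N_k}{Z_P}\right\rangle\le 6\,e^{N[h(d)-c\sqrt d\,]}. \tag{1}
$$
*Consequently, with probability at least $1-6/N$, either there is no solution or*
$$
s(d)\le s(0)+h(d)-c\sqrt d+\frac{2\log N}{N}\qquad\text{for all }d. \tag{2}
$$
*Moreover, there is $\delta>0$, depending only on $\alpha$, such that*
$$
\langle\rho_\delta\rangle\le 6N e^{-c\sqrt N/2}. \tag{3}
$$

Fix a set $T$ of $k\geq1$ synapses, and let $J^T$ be $J$ with the synapses in $T$ flipped. Let $Y_T$ be the number of unordered pairs $\{J,J^T\}$ contained in $S_P$. We say that a pattern *splits* a pair if exactly one member of the pair learns it.

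### 3.1. Exchange of patterns

Suppose that a random pattern splits each pair $\{J,J^T\}$ with probability at least $2b>0$. We show that
$$
\left\langle Y_T/Z_P\right\rangle\le e^{1-Pb/e}. \tag{4}
$$

Append $j\ge1$ extra patterns. For each $j$-element set $B\subset\{1,\dots,P+j\}$, let $W_B$ be the number of $J\in S_{P+j}$ such that, among the $P+j$ patterns, $J^T$ fails on exactly those indexed by $B$. No $J$ is counted for two different sets, so $\sum_B W_B/Z_{P+j}\le1$. The patterns are exchangeable, so all terms of this sum have the same average. For $B_0=\{P+1,\dots,P+j\}$ this gives
$$
\left\langle\frac{W_{B_0}}{Z_{P+j}}\right\rangle\le\binom{P+j}{j}^{-1}. \tag{5}
$$

Now fix the first $P$ patterns and take one of the $Y_T$ pairs. One of the two ways of splitting it has probability at least $b$. Name its members so that, with probability at least $b$, a new pattern is learned by $J$ and not by $J^T$. If this happens for all $j$ extra patterns, then $J$ is counted in $W_{B_0}$. By independence,
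$$
\left\langle W_{B_0}\,\middle|\,\xi^1,\dots,\xi^P\right\rangle\ge b^jY_T. \tag{6}
$$

Since $Z_{P+j}\le Z_P$, Eqs. (5) and (6) combine to
$$
b^j\left\langle\frac{Y_T}{Z_P}\right\rangle
\le\left\langle\frac{W_{B_0}}{Z_P}\right\rangle
\le\left\langle\frac{W_{B_0}}{Z_{P+j}}\right\rangle
\le\binom{P+j}{j}^{-1}. \tag{7}
$$
The right side is at most $(j/P)^j$. Taking $j=\lfloor Pb/e\rfloor$ gives $\langle Y_T/Z_P\rangle\le e^{-j}$, which implies Eq. (4). If this value of $j$ is zero, Eq. (4) holds because $Y_T\le Z_P$.

### 3.2. Computation for a single pattern

For a random pattern $\xi$, put
$$
U=\sum_{i\notin T}J_i\xi_i,\qquad V=\sum_{i\in T}J_i\xi_i. \tag{8}
$$
These are independent sums of $N-k$ and $k$ random signs, and $J\cdot\xi=U+V$, $J^T\cdot\xi=U-V$. The pair is therefore split exactly when $-|V|<U\le|V|$. This has probability $\langle F(|V|)\rangle$, where
$$
F(v)=\Pr(-v<U\le v),\qquad v=0,1,2,\dots
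$$
(As $U$ is symmetric, the learning rule $J\cdot\xi\ge0$ gives the same probability.)

The increments $F(v+1)-F(v)=\Pr(U=v)+\Pr(U=v+1)$ are nonincreasing, because binomial coefficients decrease away from the centre. Thus $F$ is concave, with $F(0)=0$. For $L=\lceil2\sqrt N\rceil\le3\sqrt N$, Chebyshev's inequality gives $F(L)\ge3/4$. Hence
$$
F(v)\ge \frac vL F(L)\ge\frac{v}{4\sqrt N}\qquad(0\le v\le L).
$$

Since $\langle V^2\rangle=k$ and $\langle V^4\rangle\le3k^2$, the Paley–Zygmund inequality gives $\Pr(V^2\ge k/4)\ge(3/4)^2/3=3/16$. As $F$ is nondecreasing,
$$
\Pr(\xi\text{ splits }\{J,J^T\})\ge\frac3{16}\,F\big(\lceil\sqrt k/2\rceil\big)\ge\frac{3}{128}\sqrt{\frac kN}. \tag{9}
$$

### 3.3. Upper bound for $s(d)$ and isolation of solutions

By Eq. (9), we may take $b=3\sqrt d/256$ in Eq. (4). Then $Pb/e\ge cN\sqrt d$, because $256e/3<250$. We have $\mathcal N_k=2\sum_{|T|=k}Y_T$, and this sum has $\binom Nk\le e^{Nh(d)}$ terms. As $2e<6$, Eq. (1) follows.

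By Markov's inequality, $\mathcal N_k/Z_P$ exceeds $N^2e^{N[h(d)-c\sqrt d]}$ with probability at most $6/N^2$. A union bound over $k$ gives Eq. (2).

Finally, $h(d)/\sqrt d\to0$ as $d\to0$, so we can choose $\delta\in(0,1/4]$ with $h(d)\le c\sqrt d/2$ for all $d\le\delta$. Then
$$
\langle\rho_\delta\rangle\le\sum_{1\le k\le\delta N}\left\langle\frac{\mathcal N_k}{Z_P}\right\rangle\le6\sum_{1\le k\le\delta N}e^{-c\sqrt{Nk}/2}\le6Ne^{-c\sqrt N/2}.
$$
This is Eq. (3), and Theorem 1 is proved. $\square$

These bounds give the picture proposed in Ref. [5]. By Eq. (2), any limiting entropy curve obeys
$$
\frac{s(d)-s(0)}{d}\le\frac{h(d)}d-\frac{\alpha}{250\sqrt d}\longrightarrow-\infty\qquad(d\to0),
$$
however small $\alpha$ is. On the other hand, $\sum_{k=0}^N\mathcal N_k=Z_P^2$, so $\max_d s(d)\ge2s(0)-N^{-1}\log(N+1)$. When the limiting entropy $s(0)$ is positive, the curve first falls below $s(0)$ and later rises above it, so it is not concave. By Eq. (3), wherever solutions exist with high probability, a uniformly chosen solution has, with high probability, no other solution within distance $\delta N$.

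## 4. General patterns and activation functions

We now adopt the assumptions of Ref. [11]. The entries of the patterns are independent, with a common law $\nu$ of mean zero and variance one. A configuration $J$ learns $\xi$ if $J\cdot\xi/\sqrt N\in K$, where $K\subset\mathbb R$ is a Borel set with a jump. This means that for some $\kappa\in\mathbb R$ and $\eta>0$, one of the intervals $(\kappa-\eta,\kappa)$ and $(\kappa,\kappa+\eta)$ lies in $K$ and the other is disjoint from $K$. Perceptrons with arbitrary margin and symmetric perceptrons are included.

**Theorem 2.** *For every $\alpha>0$ there are $c,\delta,N_0>0$, depending only on $\alpha$, $\nu$ and $K$, such that Eq. (3) holds whenever $N\ge N_0$ and $P\ge\alpha N$.*

*Proof.* Sec. 3.1 used only that the patterns are independent and identically distributed, so Eq. (4) is unchanged. Appendix A shows that there are $\beta,d_0,N_0>0$, depending only on $\nu$ and $K$, such that for all $J$ and $T$,
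$$
\Pr(\xi\text{ splits }\{J,J^T\})\ge\beta\sqrt{k/N}\qquad(N\ge N_0,\ \ 1\le k=|T|\le d_0N). \tag{10}
$$
Taking $b=\beta\sqrt d/2$ in Sec. 3.3 gives Eq. (1) for $d\le d_0$, with $c=\alpha\beta/(2e)$. Eq. (3) follows as before, on choosing $\delta\le d_0$. $\square$

For $P=\lfloor\alpha N\rfloor$, apply the theorem with $\alpha/2$ in place of $\alpha$. For large $N$ it gives $\langle\rho_\delta\rangle\le e^{-2c'\sqrt N}$ with $c'=c/8$. Markov's inequality then gives $\Pr(\rho_\delta>e^{-c'\sqrt N})\le e^{-c'\sqrt N}$. These two bounds are Theorem 1.1 of Ref. [11].

## 5. Discussion and conclusion

The isolation of typical solutions has a short explanation. Suppose that flipping a given set of synapses often turned a solution into another solution. After $j$ patterns are appended, the same flip would too often produce a configuration that fails on precisely the last $j$ patterns. But the solution set does not depend on the order of the patterns, so the last $j$ are no more likely to be singled out than any other $j$.

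Working at a fixed number of patterns loses nothing in the exponent. Since $\binom{P+j}{j}\ge P^j/j!$, the choice $j=\lfloor Pb\rfloor$ in Eq. (7) and Stirling's formula give $\langle Y_T/Z_P\rangle=O(\sqrt{1+Pb}\,e^{-Pb})$. This is the exponent obtained from the FKG inequality in Ref. [11].

The bound (2) displays the same competition between $-\alpha\sqrt d$ and $-d\log d$ as the expansion in Ref. [5]. It establishes the infinite slope without the replica symmetric ansatz. We make no claim about the exactness of the replica formula for $s(d)$ or of its numerical coefficients.

## Appendix A. Derivation of Eq. (10)

This estimate is Lemma 3.2 of Ref. [11], and no novelty is claimed for it. We derive it from classical limit theorems so that Theorem 2 does not depend on that paper. It is not needed for Theorem 1.

If $\nu$ is supported on a translate of $\lambda\mathbb Z$ for some $\lambda>0$, let $\lambda$ be the largest such number. Otherwise put $\lambda=2$. A *cell* is a half-open interval of length $\lambda$, closed at either end. The local limit theorem, in its lattice and non-lattice forms [14, 15], states the following. If $X_n$ is a sum of $n$ independent variables with law $\nu$, then for every fixed $A$,
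$$
\sqrt n\,\Pr(X_n\in I)-\frac{\lambda}{\sqrt{2\pi}}\,e^{-x^2/(2n)}\longrightarrow0\qquad(n\to\infty), \tag{A.1}
$$
uniformly over cells $I$ whose midpoint $x$ satisfies $|x|\le A\sqrt n$.

Define $U$ and $V$ by Eq. (8), put $t=\kappa\sqrt N$, and assume $k\le N/2$. All constants below depend only on $\nu$ and $K$.

*The sum $U$.* There are $n=\lfloor N/4\rfloor$ synapses outside $T$ on which $J$ has the same sign. Hence $U=\pm X_n+U'$, where $U'$ is independent of $X_n$ and has mean zero and variance at most $N$. With probability at least $3/4$ we have $|U'|\le2\sqrt N$. Conditioning on $U'$ and using Eq. (A.1), we obtain $c_1>0$ such that, for large $N$,
$$
\Pr(U\in I)\ge c_1/\sqrt N\qquad\text{for every cell }I\subset(t-\eta\sqrt N,\ t+\eta\sqrt N). \tag{A.2}
$$

*The sum $V$.* Put $M=\lfloor2|V|/\lambda\rfloor$. There are $C\ge2$ and $c_2>0$ such that, for all $k\ge1$ and all signs $J_i$,
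$$
\big\langle M\,\mathbf 1\{|V|\le C\sqrt k\}\big\rangle\ge c_2\sqrt k. \tag{A.3}
$$
Indeed, the central limit theorem applies to $V/\sqrt k$ uniformly in the signs, because Lindeberg's condition does not involve them. So there is $k_0\ge\lambda^2$ such that, for $k\ge k_0$, the event $\sqrt k\le|V|\le2\sqrt k$ has probability at least $1/4$. On this event $M\ge\sqrt k/\lambda$.

For $k<k_0$ there are only finitely many laws of $V$. It suffices to check that each has $\Pr(|V|\ge\lambda/2)>0$, and then to enlarge $C$ and reduce $c_2$. In the lattice case, $V$ is nonconstant and supported on a translate of $\lambda\mathbb Z$, so it has two atoms at least $\lambda$ apart. One of them has modulus at least $\lambda/2$. In the non-lattice case, $\lambda/2=1$ and $\langle V^2\rangle\ge1$. This proves Eq. (A.3).

*Splitting the pair.* Let $d_0=\min\{1/2,\eta^2/(5C^2)\}$ and $k\le d_0N$. Condition on a value of $V$ with $|V|\le C\sqrt k$, so that $2|V|<\eta\sqrt N$. If $\mathbf 1_K$ is left-continuous at $\kappa$, the pair is split whenever $U\in(t-|V|,t+|V|]$. Otherwise $\mathbf 1_K$ is right-continuous at $\kappa$, and the pair is split whenever $U\in[t-|V|,t+|V|)$.

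Either interval contains $M$ disjoint cells to which Eq. (A.2) applies. Since $U$ and $V$ are independent, Eqs. (A.2) and (A.3) give Eq. (10) with $\beta=c_1c_2$. $\square$
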